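\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bm}{\boldsymbol}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sig}{\bm{\Sigma}_\varepsilon}
\newcommand{\loss}{\widetilde{\mathbb{L}}_T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{SARMA without Linearization: A Short Proof of the Rank-Constrained Error Bounds via Lagwise Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Huang, Li and Zheng on the scalable ARMA (SARMA) model bounds the estimation and prediction errors of rank-constrained least squares. Its proof linearizes the model around the true decay parameters and then covers a set of low-rank tensors. This paper proves the theorem with neither step. The difference of two SARMA coefficient sequences has a rational generating function of bounded degree, so it cannot place much of its norm at distant lags. Operator-norm bounds for ordinary sample autocovariance matrices then finish the proof. The argument also shows that three hypotheses can be dropped: closeness of the estimated decay parameters to the truth, separation of the true ones, and the size conditions on the coefficient matrices. The failure probability becomes purely exponential.
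\end{abstract}

\textit{Keywords}: Hanson--Wright inequality, High-dimensional time series, Reduced-rank regression, VAR($\infty$)

\textit{MSC2020 subject classifications}: Primary 62M10; secondary 62H12

\section{Introduction}\label{sec:intro}

Suppose that $\bm{y}_1,\dots,\bm{y}_T\in\mathbb{R}^N$ are observed from the infinite-order vector autoregression (VAR)
\begin{equation}\label{eq:var}
\bm{y}_t=\sum_{j=1}^\infty\bm{A}_j\bm{y}_{t-j}+\bm{\varepsilon}_t .
\end{equation}
In the scalable ARMA (SARMA) model of \citet{HLZ}, every $\bm{A}_j$ is a linear combination of $d$ jointly low-rank matrices. The weights are geometric or damped trigonometric sequences in $j$, governed by an unknown vector $\bm{\omega}$. The main result of that paper, its Theorem 3, states that rank-constrained least squares recovers the whole sequence $(\bm{A}_j)_{j\ge1}$ at the parametric rate, which is $\sqrt{N/T}$ for fixed ranks.

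Because the model is nonlinear in $\bm{\omega}$, the original proof starts with a Taylor expansion at the true value. It bounds a generalized Vandermonde determinant, builds nets of low-rank tensors and matrices, applies martingale and quadratic-form inequalities to the linear part and the remainder separately, and controls three initialization terms. This takes fourteen lemmas (their Lemmas 1 and S.1--S.13), and it presupposes that the estimate of $\bm{\omega}$ is already near the truth. We know of no other proof.

The proof given here rests on one elementary inequality. If $\bm{\Delta}_j$ is the difference between the lag-$j$ coefficients of \emph{any} two SARMA models of the same orders, then
\begin{equation}\label{eq:key}
\sum_{j=1}^\infty j\,\|\bm{\Delta}_j\|_\Fr\le K\max_{j\ge1}\|\bm{\Delta}_j\|_\Fr ,
\end{equation}
where $K$ depends only on the orders and on an upper bound for the decay rates. We can therefore bound each $N\times N$ sample autocovariance matrix on its own, with a threshold that grows with the lags, and add up the bounds at the cost of a constant. The parameter $\bm{\omega}$ never appears again, and the only set to be discretized is the unit sphere of $\mathbb{R}^N$. Two short lemmas suffice.

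The closest precedent is in the supplement of \citet{HLZ} itself. A local decay bound similar to \eqref{eq:key} is deduced from the linearization in the proof of their Lemma S.5. Their Lemma S.7 treats the Taylor remainder by a union bound over lags with growing thresholds, a device that we borrow. Our contribution is to observe that the decay bound holds globally for a direct algebraic reason, and that it makes the linearization unnecessary. Comparisons of strong and weak norms for rational functions of bounded degree are a classical subject; see \citet{BZ} and \citet{ABZ} for sharp results. Handling exponential sums through their recurrence instead of their frequencies is likewise familiar in signal estimation \citep[e.g.,][]{Ost}. Our use of spectral bounds with the Hanson--Wright inequality follows \citet{BM}, and our treatment of the noise term is the usual one in low-rank regression \citep{NW}.

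Related error bounds concern other settings. \citet{Zheng} studies the same lag weights with sparse coefficients, and \citet{HLL} fit a truncated low-rank VAR($\infty$) by the group Lasso. \citet{SZP} treat scalar ARMA models by a Taylor expansion under an identifiability condition. \citet{PE} use uniform geometric decay of the VAR($\infty$) coefficients to obtain near-parametric rates for vector ARMA models of fixed dimension.

Section \ref{sec:model} recalls the model. Section \ref{sec:est} states the error bounds and derives the original theorem from them, and Section \ref{sec:concl} comments on their scope. The complete proofs are in the supplementary Section \ref{sec:proofs}.

\subsection{Notations}

For a matrix $\bm{X}$, we write $\bm{X}'$ for the transpose, $\bm{X}^{\mathsf H}$ for the conjugate transpose, and $\|\bm{X}\|_\op$ and $\|\bm{X}\|_\Fr$ for the operator and Frobenius norms. The inner product $\langle\bm{X},\bm{M}\rangle=\tr(\bm{X}'\bm{M})$ is at most $\sqrt{\rank(\bm{M})}\,\|\bm{X}\|_\op\|\bm{M}\|_\Fr$, by the singular value decomposition of $\bm{M}$. A tensor $\cA$ is identified with its sequence of slices $(\bm{A}_1,\bm{A}_2,\dots)$, and $\|\cA\|_\Fr^2=\sum_j\|\bm{A}_j\|_\Fr^2$.

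\section{The SARMA model}\label{sec:model}

\subsection{Formulation}

Fix orders $(p,r,s)$ and put $d=p+r+2s$. The parameters are a vector $\bm{\omega}=(\lambda_1,\dots,\lambda_r,\gamma_1,\theta_1,\dots,\gamma_s,\theta_s)'$ in a set $\bm{\Omega}$ and a tensor $\cG=(\bm{G}_1,\dots,\bm{G}_d)$ of real $N\times N$ matrices. They determine the coefficients in \eqref{eq:var} by $\bm{A}_j=\bm{G}_j$ for $j\le p$ and
\begin{equation}\label{eq:sarma}
\bm{A}_{p+j}=\sum_{k=1}^r\lambda_k^j\bm{G}_{p+k}
+\sum_{k=1}^s\gamma_k^j\bigl\{\cos(j\theta_k)\bm{G}_{p+r+2k-1}+\sin(j\theta_k)\bm{G}_{p+r+2k}\bigr\},\qquad j\ge1 .
\end{equation}
The response and predictor ranks are restricted by
\[
\rank(\bm{G}_1,\dots,\bm{G}_d)\le\cR_1\quad\text{and}\quad\rank(\bm{G}_1',\dots,\bm{G}_d')\le\cR_2 .
\]
Let $\mathbb{A}$ be the set of all tensors $\cA=(\bm{A}_j)_{j\ge1}$ obtained in this way. It contains the zero tensor. Each $\bm{A}_j$ is a linear combination of the $\bm{G}_k$'s, so its rank is at most $\cR:=\min(\cR_1,\cR_2)$.

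\subsection{Second moments}

As in \citet{HLZ}, the data come from a stationary solution $\bm{y}_t=\sum_{j\ge0}\bm{\Psi}_j^*\bm{\varepsilon}_{t-j}$ of \eqref{eq:var} with true coefficients $\cA^*\in\mathbb{A}$. The innovations are i.i.d.\ with mean zero and covariance matrix $\Sig$. Put $\bm{\Psi}_*(z)=\sum_{j\ge0}\bm{\Psi}_j^*z^j$, and let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest eigenvalues of $\bm{\Psi}_*(z)\bm{\Psi}_*(z)^{\mathsf H}$ over $|z|=1$. We let $\kappa_1$ and $\kappa_2$ be any numbers with
\[
0<\kappa_1\le\lambda_{\min}(\Sig)\mu_{\min}\quad\text{and}\quad\lambda_{\max}(\Sig)\mu_{\max}\le\kappa_2<\infty .
\]
The values in \citet{HLZ} qualify, since they are these two products multiplied by a factor at most one and a factor at least one, respectively.

For deterministic matrices $\bm{B}_0,\bm{B}_1,\dots$ of a common size with $\sum_j\|\bm{B}_j\|_\Fr<\infty$, we have
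\begin{equation}\label{eq:spec}
\kappa_1\sum_j\|\bm{B}_j\|_\Fr^2\le\E\Bigl\|\sum_j\bm{B}_j\bm{y}_{t-j}\Bigr\|_2^2\le\kappa_2\sum_j\|\bm{B}_j\|_\Fr^2 .
\end{equation}
Indeed, let $\bm{B}(z)=\sum_j\bm{B}_jz^j$. By Parseval's identity, the middle term is the average of $\|\bm{B}(z)\bm{\Psi}_*(z)\Sig^{1/2}\|_\Fr^2$ over the unit circle, while $\sum_j\|\bm{B}_j\|_\Fr^2$ is the average of $\|\bm{B}(z)\|_\Fr^2$.

\section{High-dimensional estimation}\label{sec:est}

\subsection{Rank-constrained estimator}

The estimator of \citet{HLZ} is a minimizer $\widehat{\cA}$ over $\mathbb{A}$ of the least squares loss with zero initial values,
\[
\loss(\cA)=\sum_{t=1}^T\Bigl\|\bm{y}_t-\sum_{j=1}^{t-1}\bm{A}_j\bm{y}_{t-j}\Bigr\|_2^2 .
\]
Its estimation error is $\|\widehat{\cA}-\cA^*\|_\Fr$, and its prediction error is
\[
\mathrm{PE}(\widehat{\cA})=\frac1T\sum_{t=1}^T\Bigl\|\sum_{j=1}^{t-1}(\widehat{\bm{A}}_j-\bm{A}_j^*)\bm{y}_{t-j}\Bigr\|_2^2 .
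\]

\subsection{Nonasymptotic error bounds}

\begin{assumption}[Innovations]\label{as:noise}
We have $\bm{\varepsilon}_t=\Sig^{1/2}\bm{\xi}_t$ with $\Sig$ positive definite. The vectors $\bm{\xi}_t$ are i.i.d., and their coordinates are independent and $\sigma^2$-sub-Gaussian with mean zero and variance one.
\end{assumption}

\begin{assumption}[Decay rates]\label{as:decay}
For some $\bar\rho\in(0,1)$, all $|\lambda_k|$ and $|\gamma_k|$ are at most $\bar\rho$ throughout $\bm{\Omega}$.
\end{assumption}

The first condition is Assumption 2 of \citet{HLZ}, and the second is part of their Assumption 3(i). Their Assumptions 3(ii) and 3(iii), which separate the true decay parameters and restrict the sizes of the true $\bm{G}_k$'s, will not be used. The next lemma takes the place of their linearization.

\begin{lemma}[Decay across lags]\label{lem:decay}
Suppose that Assumption \ref{as:decay} holds, and let
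\[
J=2(r+2s)\quad\text{and}\quad K=(p+J+1)^2\,2^J(1-\bar\rho)^{-2J}.
\]
Then the difference $(\bm{\Delta}_j)_{j\ge1}$ of any two elements of $\mathbb{A}$ satisfies \eqref{eq:key}.
\end{lemma}

\begin{theorem}[Global error bounds]\label{thm:main}
Under Assumptions \ref{as:noise} and \ref{as:decay}, there is a constant $C$, depending only on $\sigma$, with the following property. If $\tau\ge N$ and $T\ge CK^4(\kappa_2/\kappa_1)^2\tau$, then with probability at least $1-e^{-\tau}$, every $\widehat{\cA}\in\mathbb{A}$ with $\loss(\widehat{\cA})\le\loss(\cA^*)$ satisfies
\[
\|\widehat{\cA}-\cA^*\|_\Fr^2\le CK^2\,\frac{\kappa_2\lambda_{\max}(\Sig)\cR\tau}{\kappa_1^2T}
\quad\text{and}\quad
\mathrm{PE}(\widehat{\cA})\le CK^2\,\frac{\kappa_2\lambda_{\max}(\Sig)\cR\tau}{\kappa_1T}.
\]
\end{theorem}

Let $d_{\cR}=\cR_1\cR_2d+(\cR_1+\cR_2)N$. Since $N\le\cR N\le d_{\cR}$, the choice $\tau=N$ gives the original theorem, with the conventions recorded in Remark \ref{rem:const}.

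\begin{corollary}[Theorem 3 of \citealp{HLZ}]\label{cor:orig}
Under Assumptions \ref{as:noise} and \ref{as:decay}, if $T\gtrsim(\kappa_2/\kappa_1)^2d_{\cR}\log(\kappa_2/\kappa_1)$, then with probability at least $1-e^{-N}$ the rank-constrained estimator satisfies
\[
\|\widehat{\cA}-\cA^*\|_\Fr\lesssim\sqrt{\frac{\kappa_2\lambda_{\max}(\Sig)d_{\cR}}{\kappa_1^2T}}
\quad\text{and}\quad
\mathrm{PE}(\widehat{\cA})\lesssim\frac{\kappa_2\lambda_{\max}(\Sig)d_{\cR}}{\kappa_1T}.
\]
\end{corollary}

The original statement also assumes that $\|\widehat{\bm{\omega}}-\bm{\omega}^*\|_2$ is below a certain constant. For a small $c>0$, it allows the larger failure probability
\[
8e^{-cN}+4e^{-cd_{\cR}\log(\kappa_2/\kappa_1)}
+\Bigl\{2+\sqrt{\kappa_2/\lambda_{\max}(\Sig)}\Bigr\}\sqrt{\frac{N}{(\cR_1+\cR_2)T}} .
\]

\begin{remark}[Constants]\label{rem:const}
The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $\sigma$, $\bar\rho$ and $(p,r,s)$. \citet{HLZ} treat these quantities as constants too. For example, the absolute constant $C_*$ of their Lemma S.1 and the constant $C_1$ in the proof of their Lemma S.5 both depend on $r+2s$, contain the factor $\bar\rho^{-p}$, and enter the final bounds. Our $K$ is only quadratic in $p$.

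The factor $\log(\kappa_2/\kappa_1)$, which comes from a covering number in their proof, is read as at least one. With the constants chosen in the proofs of their Lemmas S.1 and S.2, this is automatic when $r+s\ge1$. When $r=s=0$, such a convention is needed to exclude $T<N$, where the minimizers can form an unbounded set.
\end{remark}

\section{Conclusion and discussion}\label{sec:concl}

The error bounds for the rank-constrained estimator depend on only two features of the SARMA model: the decay inequality \eqref{eq:key} and the rank of each coefficient matrix. They hold for every feasible point that fits the data at least as well as the truth, even if decay rates coincide or some of the true $\bm{G}_k$'s vanish.

Identifiability conditions remain relevant to the different question of recovering $\bm{\omega}$ and $\cG$ individually. Under its own hypotheses, Lemma 1 of \citet{HLZ} converts Theorem \ref{thm:main} into bounds for those parameters. Their Theorem 4 concerns another estimator, with an $\ell_1$ penalty on the loadings, and is not treated here.

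\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Supplement: proofs for Section \ref{sec:est}}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:decay}}

Let $\zeta_1,\dots,\zeta_J$ list the numbers $\lambda_k$ and $\gamma_ke^{\pm i\theta_k}$ of both models, with repetitions allowed. By \eqref{eq:sarma}, there are complex matrices $\bm{M}_k$ such that $\bm{\Delta}_{p+j}=\sum_{k=1}^J\zeta_k^j\bm{M}_k$ for all $j\ge1$. Hence
\[
\bm{D}(z):=\sum_{j\ge1}\bm{\Delta}_jz^j=\sum_{j=1}^p\bm{\Delta}_jz^j+\sum_{k=1}^J\frac{\zeta_kz^{p+1}}{1-\zeta_kz}\,\bm{M}_k .
\]
With $q(z)=\prod_{k=1}^J(1-\zeta_kz)$, the product $q\bm{D}$ is therefore a polynomial of degree at most $p+J$. The absolute values of the coefficients of $q$ sum to at most $2^J$. So every coefficient of $q\bm{D}$ has Frobenius norm at most $2^J\max_j\|\bm{\Delta}_j\|_\Fr$.

For a scalar or matrix power series $f=\sum_{j\ge0}f_jz^j$, put $\|f\|_w=\sum_{j\ge0}(1+j)\|f_j\|_\Fr$. This norm is submultiplicative because $1+j+k\le(1+j)(1+k)$. Also $\|(1-\zeta_kz)^{-1}\|_w=(1-|\zeta_k|)^{-2}\le(1-\bar\rho)^{-2}$. Thus
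\[
\sum_{j\ge1}j\|\bm{\Delta}_j\|_\Fr\le\|\bm{D}\|_w\le\|q\bm{D}\|_w\,\|1/q\|_w
\le(p+J+1)^2\,2^J\max_j\|\bm{\Delta}_j\|_\Fr\cdot(1-\bar\rho)^{-2J},
\]
which is \eqref{eq:key}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $\nu=\lambda_{\max}(\Sig)$. Let $\bm{Y}_j$ (for $j\ge1$), $\bm{Z}$ and $\bm{H}$ be the $N\times T$ matrices whose $t$th columns are, respectively,
\[
\mathbb{I}_{\{t>j\}}\,\bm{y}_{t-j},\qquad\bm{\varepsilon}_t,\qquad\sum_{j\ge t}\bm{A}_j^*\bm{y}_{t-j}.
\]
They hold the lagged observations, the innovations, and the contribution of the unobserved past. The following lemma, which does not involve the estimator, is proved in Section \ref{sec:conc}.

\begin{lemma}[Lagwise concentration]\label{lem:conc}
Suppose that Assumptions \ref{as:noise} and \ref{as:decay} hold and $N\le\tau\le T$. There is $C_1\ge1$, depending only on $\sigma$, such that with probability at least $1-e^{-\tau}$, for all $j,k\ge1$,
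\begin{align}
\|\bm{Y}_j\bm{Y}_k'-\E(\bm{Y}_j\bm{Y}_k')\|_\op&\le C_1\,jk\,\kappa_2\sqrt{T\tau},\label{eq:YY}\\
\|\bm{Z}\bm{Y}_j'\|_\op&\le C_1\,j\sqrt{\kappa_2\nu T\tau},\label{eq:ZY}\\
\|\bm{H}\|_\Fr^2&\le C_1\tau\,\E\|\bm{H}\|_\Fr^2.\label{eq:H}
\end{align}
\end{lemma}

Take $C=72C_1^2$, so that $\tau\le T$, and work on the event of Lemma \ref{lem:conc}. For any $\cA\in\mathbb{A}$, put
\[
\bm{\Delta}_j=\bm{A}_j-\bm{A}_j^*,\qquad
\delta=\|\cA-\cA^*\|_\Fr,\qquad
\bm{F}=\sum_j\bm{\Delta}_j\bm{Y}_j,\qquad
b=\sqrt{\kappa_2\nu\cR\tau/\kappa_1}.
\]
Then $\loss(\cA)=\|\bm{Z}+\bm{H}-\bm{F}\|_\Fr^2$ and $\mathrm{PE}(\cA)=\|\bm{F}\|_\Fr^2/T$. By Lemma \ref{lem:decay}, we have $\sum_jj\|\bm{\Delta}_j\|_\Fr\le K\delta$, and hence also $\sum_jj\|\bm{\Delta}_j\|_\Fr^2\le K\delta^2$.

\medskip\noindent\textbf{Strong convexity.}
For every fixed $\cA\in\mathbb{A}$, the lower bound in \eqref{eq:spec} gives the deterministic inequality
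\[
\sum_{j,k}\tr\{\bm{\Delta}_j\E(\bm{Y}_j\bm{Y}_k')\bm{\Delta}_k'\}
=\sum_{t=1}^T\E\Bigl\|\sum_{j<t}\bm{\Delta}_j\bm{y}_{t-j}\Bigr\|_2^2
\ge\kappa_1\sum_{j\ge1}(T-j)\|\bm{\Delta}_j\|_\Fr^2\ge\kappa_1(T-K)\delta^2 .
\]
Removing the expectation turns the left side into $\|\bm{F}\|_\Fr^2$. By \eqref{eq:YY}, this changes it by at most $C_1\kappa_2\sqrt{T\tau}\,(\sum_jj\|\bm{\Delta}_j\|_\Fr)^2$. The condition on $T$ gives $K\le T/4$ and $C_1K^2\kappa_2\sqrt{T\tau}\le\kappa_1T/4$. Therefore, for all $\cA\in\mathbb{A}$ at once,
\begin{equation}\label{eq:rsc}
\|\bm{F}\|_\Fr^2\ge\kappa_1T\delta^2/2 .
\end{equation}

\medskip\noindent\textbf{Deviation bound.}
Since $\rank(\bm{\Delta}_j)\le2\cR$, it follows from \eqref{eq:ZY} and then \eqref{eq:rsc} that
\[
\langle\bm{Z},\bm{F}\rangle=\sum_j\langle\bm{Z}\bm{Y}_j',\bm{\Delta}_j\rangle
\le C_1\sqrt{2\cR\kappa_2\nu T\tau}\sum_jj\|\bm{\Delta}_j\|_\Fr
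\le C_1Kb\sqrt{2\kappa_1T}\,\delta\le2C_1Kb\,\|\bm{F}\|_\Fr .
\]

\medskip\noindent\textbf{Initial values.}
For a unit vector $\bm{u}$, the variable $\bm{u}'\bm{\varepsilon}_t=\bm{u}'\bm{y}_t-\sum_j\bm{u}'\bm{A}_j^*\bm{y}_{t-j}$ has variance at most $\nu$. The lower bound in \eqref{eq:spec} thus gives $\kappa_1\|\bm{u}'\bm{A}_j^*\|_2^2\le\nu$ for each $j$. So $\|\bm{A}_j^*\|_\Fr^2\le\cR\|\bm{A}_j^*\|_\op^2\le\cR\nu/\kappa_1$. The upper bound in \eqref{eq:spec}, followed by Lemma \ref{lem:decay} for the difference of $\cA^*$ and zero, yields
\[
\E\|\bm{H}\|_\Fr^2\le\kappa_2\sum_{t=1}^T\sum_{j\ge t}\|\bm{A}_j^*\|_\Fr^2
\le\kappa_2\sum_jj\|\bm{A}_j^*\|_\Fr^2\le K\kappa_2\cR\nu/\kappa_1 .
\]
By \eqref{eq:H}, we get $\|\bm{H}\|_\Fr\le\sqrt{C_1K}\,b\le C_1Kb$.

\medskip\noindent\textbf{Conclusion.}
Now let $\cA=\widehat{\cA}$. Expanding the inequality $\loss(\widehat{\cA})\le\loss(\cA^*)=\|\bm{Z}+\bm{H}\|_\Fr^2$ gives
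\[
\|\bm{F}\|_\Fr^2\le2\langle\bm{Z},\bm{F}\rangle+2\|\bm{H}\|_\Fr\|\bm{F}\|_\Fr\le6C_1Kb\,\|\bm{F}\|_\Fr .
\]
Hence $\mathrm{PE}(\widehat{\cA})\le36C_1^2K^2b^2/T$, and $\delta^2\le72C_1^2K^2b^2/(\kappa_1T)$ by \eqref{eq:rsc}. These are the asserted bounds. \qed

\subsection{Proof of Lemma \ref{lem:conc}}\label{sec:conc}

We use two standard facts. First, the unit sphere of $\mathbb{R}^N$ has a $1/4$-net $\mathcal{N}$ with at most $9^N$ points, and $\|\bm{X}\|_\op\le2\max_{\bm{u},\bm{v}\in\mathcal{N}}|\bm{u}'\bm{X}\bm{v}|$ for every $N\times N$ matrix $\bm{X}$ \citep[Sections 4.2 and 4.4]{Ver}. Second, let $\bm{\xi}$ be a vector of independent, centered, $\sigma^2$-sub-Gaussian variables. The Hanson--Wright inequality \citep[Theorem 1.1]{RV} states that, for every square matrix $\bm{Q}$ and $x>0$,
\begin{equation}\label{eq:HW}
\mathbb{P}\bigl\{|\bm{\xi}'\bm{Q}\bm{\xi}-\E(\bm{\xi}'\bm{Q}\bm{\xi})|>C_0(\sqrt{x}\,\|\bm{Q}\|_\Fr+x\|\bm{Q}\|_\op)\bigr\}\le2e^{-x},
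\end{equation}
where $C_0\ge1$ depends only on $\sigma$. We take $C_1=22C_0$.

Let $\bm{\xi}$ list all coordinates of $\bm{\xi}_T,\bm{\xi}_{T-1},\dots$. Every entry of $\bm{Y}_j$, $\bm{Z}$ and $\bm{H}$ is a linear form in $\bm{\xi}$ with square-summable coefficients. Although $\bm{\xi}$ is infinite, \eqref{eq:HW} applies to $\bm{Q}=\bm{P}_1'\bm{P}_2$ whenever $\bm{P}_1$ and $\bm{P}_2$ have finitely many rows, each square-summable. Indeed, truncating $\bm{\xi}$ increases neither norm of $\bm{Q}$, and the truncated forms converge to $\langle\bm{P}_1\bm{\xi},\bm{P}_2\bm{\xi}\rangle$ in $L^1$.

\medskip\noindent\textbf{Proof of \eqref{eq:YY} and \eqref{eq:ZY}.}
Fix $\bm{u},\bm{v}\in\mathcal{N}$, and write $\bm{Y}_j'\bm{u}=\bm{P}_1\bm{\xi}$ and $\bm{Y}_k'\bm{v}=\bm{P}_2\bm{\xi}$. For $\bm{w}\in\mathbb{R}^T$, \eqref{eq:spec} gives
\[
\|\bm{P}_1'\bm{w}\|_2^2=\E\Bigl(\sum_{j<t\le T}w_t\bm{u}'\bm{y}_{t-j}\Bigr)^2\le\kappa_2\|\bm{w}\|_2^2,
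\]
and likewise for $\bm{P}_2$. So $\bm{Q}=\bm{P}_1'\bm{P}_2$ has $\|\bm{Q}\|_\op\le\kappa_2$. Its rank is at most $T$, so $\|\bm{Q}\|_\Fr\le\kappa_2\sqrt T$. Apply \eqref{eq:HW} with $x=8n\tau$, where $n=jk$, and take a union bound over $\bm{u}$ and $\bm{v}$. Since $N\le\tau\le T$,
\[
\|\bm{Y}_j\bm{Y}_k'-\E(\bm{Y}_j\bm{Y}_k')\|_\op\le2C_0\kappa_2\bigl(\sqrt{8n\tau T}+8n\tau\bigr)\le C_1n\kappa_2\sqrt{T\tau},
\]
except with probability at most $2\cdot81^Ne^{-8n\tau}\le2e^{-3n\tau}$.

The same calculation with $n=j$ gives \eqref{eq:ZY}. In that case $\|\bm{Q}\|_\op\le\sqrt{\nu\kappa_2}$, because $\bm{Z}'\bm{u}$ has covariance matrix $(\bm{u}'\Sig\bm{u})\bm{I}_T$. Moreover $\E(\bm{Z}\bm{Y}_j')=\bm{0}$, because $\bm{\varepsilon}_t$ is centered and independent of $\bm{y}_{t-j}$.

\medskip\noindent\textbf{Proof of \eqref{eq:H}.}
Write the entries of $\bm{H}$ as a vector $\bm{P}\bm{\xi}$. The matrix $\bm{Q}=\bm{P}'\bm{P}$ is positive semidefinite, so both of its norms are at most $\tr\bm{Q}=\E\|\bm{H}\|_\Fr^2$. Taking $x=3\tau$ in \eqref{eq:HW} gives \eqref{eq:H}, except with probability at most $2e^{-3\tau}$.

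\medskip
Finally, since $jk\ge j+k-1$ and $\tau\ge1$, the exceptional probabilities sum to at most
\[
2\sum_{j,k\ge1}e^{-3jk\tau}+2\sum_{j\ge1}e^{-3j\tau}+2e^{-3\tau}\le\frac{6e^{-3\tau}}{(1-e^{-3})^2}\le e^{-\tau}.
\]
This proves the lemma. \qed

\end{document}
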